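\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\WOWA}{\mathrm{WOWA}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\MW}{\textnormal{\textsc{Min-Wowa}}}

\begin{document}

\title{A converse to the $\gamma v_1K$ bound for the WOWA criterion\\ in splittable discrete optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns discrete optimization problems with $K$ cost scenarios, in which solutions are compared by the weighted OWA (WOWA) criterion with nonincreasing weights $v_1,\dots,v_K$. Kasperski and Zieli\'nski showed that a $\gamma$-approximation algorithm for the deterministic problem yields the ratio $\gamma v_1K$. A converse is proved here for \emph{splittable} problems, a class which contains Steiner tree, Steiner forest, multiway cut and multicut. Let $K$ be part of the input, and let the weights come from a fixed concave function with finite initial slope $\rho$, which plays the role of $v_1K$. Then any polynomial algorithm with a constant ratio $\beta\geq\rho$ for the WOWA problem gives one with ratio $\beta/\rho+\epsilon$ for the deterministic problem. Unless P${}={}$NP, the approximation threshold under WOWA is exactly $\rho$ times the deterministic threshold, whether or not the latter is known. Quasi-polynomial versions for growing ratios and applications to Steiner and cut problems are also given.
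\end{abstract}

\section{Introduction}

A risk averse decision maker gives a bad outcome more weight than its probability alone would justify. In the theory of Quiggin~\cite{Q82} this is expressed by a function which distorts probabilities. For finitely many scenarios one obtains the \emph{Weighted Ordered Weighted Averaging} (WOWA) operator of Torra~\cite{T97}. Its special cases include the expected cost, the Conditional Value at Risk and, for equally likely scenarios, the OWA operator.

Kasperski and Zieli\'nski~\cite{KZ16} applied this operator to a discrete optimization problem $\cP$ with $K$ cost scenarios and weights $v_1\geq\dots\geq v_K$. Extending their result for OWA~\cite{KZ15}, they proved that if $\cP$ is approximable within $\gamma$, then its WOWA version is approximable within $\gamma v_1K$. Their algorithm replaces the costs of each element by one number and calls the deterministic algorithm once. It thus loses the factor $v_1K$ for the aggregation and the factor $\gamma$ for the hardness of $\cP$.

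There are reasons to doubt that these two losses must multiply. For the maximum criterion, where $v_1K=K$, Laddha, Singh and Vempala~\cite{LSV22} obtained the ratio $K$, instead of $2K$, for survivable network design with $K\geq2$. Much smaller ratios are known for the min-max versions of connectivity augmentation~\cite{TV26} and, in quasi-polynomial time, of shortest path~\cite{LXZ24}. Other guarantees for OWA follow from merging scenarios~\cite{CGKZ} or from minimizing a $p$-norm~\cite{BGKZ}.

On the negative side, constant ratios are excluded for basic network problems under the maximum criterion~\cite{KZ09} and, more generally, under OWA with $v_1\geq 1/\log^{1-\epsilon}K$, unless NP has quasi-polynomial algorithms~\cite{BGKZ}. Carlson, Makarychev and Mosenzon~\cite{CMM26} proved nearly tight bounds for shortest path under $p$-norms. In all these lower bounds the deterministic problem is easy. We know of no earlier lower bound which combines the loss $v_1K$ with the hardness of $\cP$.

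In this paper we show that the two losses multiply exactly, if the attitude towards risk is fixed and $K$ is part of the input. The result holds for each problem in which an element can be replaced by a series-parallel arrangement of new elements. We call such problems \emph{splittable}. Let $g$ be the concave function which generates the weights, and let $\rho<\infty$ be its slope at zero. For the piecewise linear functions used in~\cite{KZ16} we have $\rho=v_1K$. Denote by $\thr$ the infimum of the constant ratios achievable in polynomial time. Assuming P${}\neq{}$NP, we prove that
\[
\thr(\MW_g\,\cP)=\rho\cdot\thr(\cP).
\]
The proof does not use any hardness result for $\cP$. It converts an algorithm for the WOWA problem into an algorithm for $\cP$, so it applies also when $\thr(\cP)$ is unknown. For example, the ratio $\rho\ln4$ for the WOWA Steiner tree problem can be beaten by a constant, for even one such $g$, if and only if the ratio $\ln4$ can be beaten by a constant for the ordinary Steiner tree problem.

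Several ingredients come from earlier work. Recursive substitution of series-parallel networks was used to amplify gaps in~\cite{KZ09} and in~\cite{CMM26}, which is the closest predecessor of our construction. Our basic gadget is the usual clause-variable test with complementary sets (see~\cite{F98}). The idea of applying the PCP theorem to the decision versions of the very instance being solved is due to Khanna, Motwani, Sudan and Vazirani~\cite{KMSV98}. We add a sampling step, which turns the cost of an arbitrary solution to $\cP$ into a small random population, and an extinction estimate for this population under very limited independence. Together they give a reduction which preserves both factors.

The remaining sections are arranged in the following way. Section~\ref{secForm} defines the problem and gives two estimates of WOWA. Section~\ref{secSplit} introduces splittable problems. The reduction is built in Section~\ref{secRed}, and the main theorems are derived from it in Section~\ref{secComp}. Section~\ref{secApp} treats particular problems. It also shows that the equality can fail when $K$ is constant or $\cP$ is not splittable.

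\section{Problem formulation}
\label{secForm}

An instance of $\cP$ consists of a set of elements $E=\{e_1,\dots,e_n\}$, a nonempty family $\Phi\subseteq2^E$ of feasible solutions, given in compact form, and nonnegative integer costs $c_1,\dots,c_n$. We minimize $c(X)=\sum_{e_i\in X}c_i$ over $\Phi$ and denote the minimum by $\mathrm{OPT}$. Throughout the paper we assume that membership in $\Phi$ can be tested in polynomial time and that supersets of feasible solutions are feasible. Thus, in \textsc{Steiner Tree}, every edge set connecting the terminals is feasible. This convention is harmless, because deleting redundant edges never increases the criteria considered here. To avoid trivialities, we assume that $\emptyset\notin\Phi$ in at least one instance.

In the uncertain problem we are given nonnegative rational cost vectors $\pmb c_1,\dots,\pmb c_K$, called scenarios, with rational probabilities $p_1,\dots,p_K$. The cost of $X$ is then a random variable, denoted by $F(X)$. A \emph{generating function} is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and
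\[
\rho=\lim_{z\to0^+}g(z)/z<\infty .
\]
Let a random variable $Z$ take the value $a_j\geq0$ under the $j$th scenario, and let $a_{\sigma(1)}\geq\dots\geq a_{\sigma(K)}$. Put $\omega_j=g(\sum_{i\leq j}p_{\sigma(i)})-g(\sum_{i<j}p_{\sigma(i)})$ and
\begin{equation}
\label{eqW}
W_g(Z)=\sum_{j=1}^K\omega_ja_{\sigma(j)}=\int_0^\infty g(\Pr[Z>y])\,\mathrm dy .
\end{equation}
The second equality is summation by parts, and it shows that $W_g$ is monotone. We write $\WOWA(X)=W_g(F(X))$ and study the problem
\[
\MW_g\,\cP:\quad\min_{X\in\Phi}\WOWA(X),
\]
in which the scenarios and their probabilities belong to the input, but $g$ does not.

In~\cite{KZ16} the function $g$ interpolates linearly between the points $(j/K,\,v_1+\dots+v_j)$, so $\rho=v_1K$. Dividing each weight into the same number of equal parts changes neither $g$ nor $v_1K$. Hence fixing $g$ means keeping the attitude towards risk while the number of scenarios grows. For any $g$ and equal probabilities, (\ref{eqW}) is the OWA operator with the weights $v_j=g(j/K)-g((j-1)/K)$. The experiments in~\cite{KZ16} generate the weights from $g(z)=(1-\alpha^z)/(1-\alpha)$, for which $\rho=\ln(1/\alpha)/(1-\alpha)$.

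\begin{lem}
\label{lemW}
Let $Z\geq0$ and let $r$ and $m$ be positive integers.
\begin{enumerate}
\item[(a)] $W_g(Z)\leq(\rho\,\E[Z^r])^{1/r}$.
\item[(b)] If $\Pr[Z>0]\leq1/m$, then $W_g(Z)\geq m\,g(1/m)\,\E[Z]$.
\end{enumerate}
\end{lem}
\begin{proof}
The numbers $\omega_j$ are nonnegative and sum to~1, and concavity gives $\omega_j\leq\rho p_{\sigma(j)}$. By Jensen's inequality, $W_g(Z)^r\leq\sum_j\omega_ja_{\sigma(j)}^r\leq\rho\,\E[Z^r]$. Concavity also gives $g(z)\geq m\,g(1/m)\,z$ on $[0,1/m]$. Substituting this into the integral in~(\ref{eqW}) proves~(b).
\end{proof}

For $r=m=1$ we get $\E[Z]\leq W_g(Z)\leq\rho\,\E[Z]$. Running a deterministic algorithm on the expected costs therefore recovers the bound whose optimality we investigate.

\begin{thm}[{\cite[Theorem 4]{KZ16}}]
\label{thmKZ}
A polynomial $\gamma$-approximation algorithm for $\cP$ yields a polynomial $\gamma\rho$-approximation algorithm for $\MW_g\,\cP$.
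\end{thm}

To see what a matching lower bound requires, take four equally likely scenarios and the weights $(0.5,0.3,0.2,0)$, so that $\rho=2$. A solution with the costs $(1,1,1,1)$ has WOWA equal to~1. A solution with the costs $(4\gamma,0,0,0)$ has expected cost $\gamma$ and WOWA equal to $2\gamma$. So we must force an algorithm to return a solution which is too expensive on average and, at the same time, has all its cost concentrated on a rare event.

\section{Splittable problems}
\label{secSplit}

A \emph{read-once formula} is built from variables with $\wedge$ and $\vee$, each variable being used once. We identify a set $Y$ of variables with the assignment which makes exactly these variables true.

\begin{dfn}
Problem $\cP$ is \emph{splittable} if the following can be done in polynomial time. Given $(E,\Phi)$ and read-once formulas $T_1,\dots,T_n$ on disjoint sets of variables, construct an instance $(E',\Phi')$ of $\cP$, where $E'$ consists of all these variables and a possibly empty set $E_0$ of auxiliary elements, such that for each set $Y$ of variables
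\[
Y\cup E_0\in\Phi'\iff X(Y):=\{e_i: Y\text{ satisfies }T_i\}\in\Phi .
\]
We call $(E',\Phi')$ a \emph{splitting} of $(E,\Phi)$.
\end{dfn}

The auxiliary elements will always have cost~0, so we include them in every solution and omit them from the notation. Graphs may have parallel edges.

\begin{prop}
\label{propSplit}
The following problems are splittable, and splitting does not change their terminals:
\begin{enumerate}
\item[(a)] \textsc{Shortest Path}, \textsc{Steiner Tree}, \textsc{Steiner Forest}, \textsc{Group Steiner Tree}, \textsc{Directed Steiner Tree}, and \textsc{Survivable Network Design} with edge connectivity requirements;
\item[(b)] \textsc{Minimum $s$-$t$ Cut}, \textsc{Multiway Cut} and \textsc{Multicut}, with edge costs, in directed or undirected graphs.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Replace each edge $e_i=(x,y)$ by the series-parallel network of $T_i$, where $\wedge$ is the series composition and $\vee$ the parallel one. In a directed graph, orient the network from $x$ to $y$. A set $Y$ joins $x$ to $y$ inside this network if and only if $Y$ satisfies $T_i$. The network meets the rest of the graph only in $x$ and $y$, so $Y$ and $X(Y)$ induce the same reachability relation on the original nodes. In \textsc{Survivable Network Design} we also put one auxiliary edge in series with each network. The network then carries at most one path from any family of edge disjoint paths, so all edge connectivities between original nodes are preserved as well.

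(b) Exchange the roles of the two compositions. Now deleting $Y$ separates $x$ from $y$ inside the network if and only if $Y$ satisfies $T_i$. Hence deleting $Y$ and deleting $X(Y)$ leave the same reachability relation on the original nodes.
\end{proof}

\section{The reduction}
\label{secRed}

In this section $\cP$ is splittable. We combine an instance of $\cP$, a positive integer budget $B$ and a Boolean formula $\varphi$ into an instance of $\MW_g\,\cP$. Each element is first cut into units, whose number is roughly proportional to its cost. A scenario activates a few random units, about $L$ of them in a solution of cost $B$. The active units then reproduce for $h$ generations, and the solution pays for the last generation. A solution which encodes a satisfying assignment of $\varphi$ can give every individual exactly one child. A solution which does not certify satisfiability faces a critical branching process. Its population keeps the same mean, but survives only on a rare event.

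We use two known results.
\begin{enumerate}
\item[(R1)] \emph{The PCP theorem}~\cite{ALMSS98}. There are a rational constant $\delta>0$ and a polynomial algorithm which maps a formula $\varphi$ to a 3-CNF formula $\psi$, with three distinct variables in each clause, such that the following holds. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise every assignment falsifies at least a $3\delta$ fraction of the clauses of $\psi$.
\item[(R2)] \emph{Small-bias spaces}~\cite{AGHP92}. Given $\lambda$ and $\eta>0$, one can list, in time polynomial in $\lambda$ and $1/\eta$, a multiset of vectors from $\{0,1\}^\lambda$ whose uniformly random member $\xi$ satisfies $|\E[(-1)^{\langle \xi,w\rangle}]|\leq\eta$ for each nonzero $w\in\{0,1\}^\lambda$.
\end{enumerate}

\subsection{Construction of the instance}

The construction has three parameters: a rational target ratio $\gamma>0$, an integer $q\geq1$ which controls the accuracy, and an integer $m\geq\max\{2,\rho\}$. We set
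\begin{gather*}
\ell=\lceil\log_2m\rceil,\qquad r=q\ell,\qquad L=qr,\qquad D=2^{\lceil\log_2n\rceil},\\
Q=\lceil\gamma LD\rceil,\qquad\mu=Q/D,\qquad R=2m\mu,\qquad h=\lceil64\,\ell m\mu/\delta\rceil .
\end{gather*}

\paragraph{Choices and tests.}
Let $\psi$ be obtained from $\varphi$ by (R1), and write the truth values as $\pm1$. For each variable of $\psi$ we form a \emph{group} of two \emph{options}, namely its values. For each clause we form a group of seven options, namely the assignments to its variables which satisfy it. Let $O$ be the disjoint union of all groups. A \emph{choice} is a set $S\subseteq O$ containing exactly one option from each group.

A \emph{test} is a pair $\tau=(C,x)$, where $C$ is a clause and $x$ is a variable of $C$. For a sign $b\in\{-1,1\}$, let $M(\tau,b)$ consist of the options of $C$ which give $x$ the value $b$, and of the option $-b$ of $x$. Suppose that a choice $S$ gives $x$ the value $y$ in the group of $C$ and the value $y'$ in the group of $x$. Put $d_S(\tau)=(y-y')/2\in\{-1,0,1\}$. Then
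\begin{equation}
\label{eqChild}
|S\cap M(\tau,b)|=\frac{1+by}2+\frac{1-by'}2=1+b\,d_S(\tau).
\end{equation}
We call $S$ a \emph{certificate} if $d_S(\tau)\neq0$ for less than a $\delta$ fraction of the tests. The variable options of $S$ can falsify a clause only if $d_S\neq0$ on one of the three tests of this clause. So, by (R1), a certificate exists only if $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, then some choice has $d_S(\tau)=0$ for all $\tau$.

\paragraph{Elements.}
Element $e_i$ receives $n_i=\min\{Q,\lfloor LDc_i/B\rfloor+1\}$ \emph{units}. For $X\subseteq E$ let $n(X)=\sum_{e_i\in X}n_i$. We have
\begin{equation}
\label{eqUnits}
c(X)\leq B\ \Rightarrow\ n(X)\leq(L+1)D,\qquad\quad c(X)>\gamma B\ \Rightarrow\ n(X)\geq Q .
\end{equation}
The first implication uses $n\leq D$. In the second, either $n_i=Q$ for some $e_i\in X$, or the integer $n(X)$ exceeds $LDc(X)/B>\gamma LD$.

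Let $U_0$ be the set of all units and let $U_{t+1}=U_t\times O$ for $0\leq t<h$. The members of these sets are called \emph{nodes}. For $u\in U_h$ the formula $T_u$ is the single variable $u$. For the other nodes we define
\[
T_u=\bigwedge_{\text{groups }G}\ \bigvee_{o\in G}T_{(u,o)} .
\]
Let $T_i$ be the conjunction of the formulas $T_u$ over the units $u$ of $e_i$. The formulas $T_1,\dots,T_n$ are read-once and have disjoint sets of variables. The new instance is the corresponding splitting, so its solutions are subsets of $U_h$.

\paragraph{Scenarios.}
We describe a random experiment producing sets $A_t\subseteq U_t$ of \emph{active} nodes. First, each unit becomes active with probability $1/D$, and these events are $r$-wise independent. To achieve this in the standard way, assign to the units distinct points of the smallest field of characteristic two with at least $\max\{D,|U_0|\}$ elements. Draw a uniformly random polynomial of degree less than $r$. Activate the units at which its value belongs to a fixed subset containing a $1/D$ fraction of the field.

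Label all nodes by distinct binary strings of the smallest possible common length $\lambda$. For each $t=0,\dots,h-1$ draw a test $\tau_t$, a sign $\chi_t$, and a vector $\xi_t$ from the multiset in (R2) with $\eta=\delta/(2R)$. All draws are uniform and independent. For $u\in U_t$ put $b_u=\chi_t(-1)^{\langle \xi_t,u\rangle}$, and let
\[
A_{t+1}=\{(u,o): u\in A_t,\ o\in M(\tau_t,b_u)\}.
\]
Notice that
\begin{equation}
\label{eqBias}
|\E[b_ub_{u'}]|\leq\delta/(2R)\quad\text{for distinct }u,u'\in U_t .
\end{equation}
Each outcome of the whole experiment is a scenario. Under it, the elements of $A_h$ cost~1 and all other elements cost~0. The scenarios are equally likely.

\paragraph{Size.}
Let $N\geq2$ bound the encoding lengths of the given instance, $B$, $\varphi$ and $\gamma$, and put
\begin{equation}
\label{eqH}
H=\lceil\gamma\rceil\,q^2m\lceil\log_2m\rceil^2 .
\end{equation}
Then $r$, $R$ and $h$ are $O(H)$. The quantities $|U_0|$, $|O|$, $\lambda$, the size of the field, and the number of outcomes of each triple $(\tau_t,\chi_t,\xi_t)$ are polynomial in $NH$. Hence all elements and all scenarios can be listed deterministically in time $(NH)^{O(H)}$.

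\subsection{The costs of solutions}

Consider a set $V_0\subseteq U_0$ and choices $S_u$ attached to nodes, none of which depends on the scenario. Define
\begin{equation}
\label{eqV}
V_{t+1}=\{(u,o):u\in V_t,\ o\in S_u\},\qquad Z_t=|V_t\cap A_t| .
\end{equation}
Then $Z_h$ is the cost of the set $V_h$, and~(\ref{eqChild}) gives
\begin{equation}
\label{eqStep}
Z_{t+1}-Z_t=\sum_{u\in V_t\cap A_t}b_u\,d_{S_u}(\tau_t).
\end{equation}

\begin{lem}
\label{lemYes}
If $\varphi$ is satisfiable and $\mathrm{OPT}\leq B$, then the new instance has a feasible solution $Y$ with $\WOWA(Y)\leq(1+1/q)^2L$.
\end{lem}
\begin{proof}
Take $X\in\Phi$ with $c(X)\leq B$, and let $V_0$ be the set of its units. Attach to each node a choice with $d_S\equiv0$ and put $Y=V_h$. By downward induction on $t$, the set $Y$ satisfies $T_u$ for all $u\in V_t$. Hence $X(Y)\supseteq X$ and $Y$ is feasible. By~(\ref{eqStep}) we have $F(Y)=Z_h=Z_0$. From $r$-wise independence,
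\[
\E[Z_0^r]=\sum_{u_1,\dots,u_r\in V_0}D^{-|\{u_1,\dots,u_r\}|}\leq\prod_{i=0}^{r-1}\Bigl(i+\frac{|V_0|}D\Bigr)\leq(L+r)^r .
\]
The first inequality holds because $u_{i+1}$ either repeats one of at most $i$ earlier units, or is new and contributes the factor $1/D$. The second follows from~(\ref{eqUnits}). Since $\rho\leq2^\ell$, we have $\rho^{1/r}\leq2^{1/q}\leq1+1/q$. Moreover, $L+r=(1+1/q)L$. Lemma~\ref{lemW}(a) now gives the bound.
\end{proof}

The next lemma is a version of the classical fact that a critical branching process dies out. It does not require the individuals to reproduce independently.

\begin{lem}
\label{lemExt}
Let $Z_0,\dots,Z_h$ be nonnegative random variables on a finite probability space, adapted to a filtration $(\mathcal F_t)$, with $\E[Z_0]=\mu$. Suppose that, given $\mathcal F_t$, the increment $\Delta_t=Z_{t+1}-Z_t$ is symmetric about zero, and that $\E[\Delta_t^2\mid\mathcal F_t]\geq\delta Z_t/2$ whenever $Z_t\leq R$. Then $\E[Z_h]=\mu$ and $\Pr[Z_h>0]\leq1/m$.
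\end{lem}
\begin{proof}
Symmetry gives $\E[Z_t]=\mu$ for all $t$. Together with $Z_{t+1}\geq0$ it also gives $|\Delta_t|\leq Z_t$, so the process stays at zero once it gets there.

Let $f(z)=z\ln(1+R/z)$ for $z>0$ and $f(0)=0$. This function is continuous and nonnegative, and
\[
\kappa(z):=-f''(z)=\frac{R^2}{z(z+R)^2}>0 .
\]
Thus $f$ is concave. The function $\kappa$ is convex, because its logarithm is convex. Therefore, for $0\leq d<z$,
\[
2f(z)-f(z+d)-f(z-d)=\int_0^d(d-y)\bigl(\kappa(z+y)+\kappa(z-y)\bigr)\,\mathrm dy\geq\kappa(z)d^2 .
\]
By continuity the resulting inequality holds also for $d=z$. Using the symmetry of $\Delta_t$ we obtain, when $Z_t>0$,
\[
f(Z_t)-\E[f(Z_{t+1})\mid\mathcal F_t]\geq\tfrac12\kappa(Z_t)\,\E[\Delta_t^2\mid\mathcal F_t]\geq0 .
\]
If $0<Z_t\leq R$, then $\kappa(Z_t)\geq1/(4Z_t)$, so the middle expression is at least $\delta/16$. We take expectations, sum over $t$ and apply Jensen's inequality:
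\[
\frac\delta{16}\sum_{t=0}^{h-1}\Pr[0<Z_t\leq R]\leq\E[f(Z_0)]\leq f(\mu)=\mu\ln(1+2m)\leq2\ell\mu .
\]
Hence some $t<h$ satisfies $\Pr[0<Z_t\leq R]\leq32\ell\mu/(\delta h)\leq1/(2m)$. By Markov's inequality, $\Pr[Z_t>R]\leq\mu/R=1/(2m)$. Consequently, $\Pr[Z_h>0]\leq\Pr[Z_t>0]\leq1/m$.
\end{proof}

Now let $Y$ be any feasible solution of the new instance. Call a node $u$ \emph{true} if $Y$ satisfies $T_u$. If $u\notin U_h$ is true, then every group contains an option $o$ for which $(u,o)$ is true. Taking the first such option in each group defines a choice $S_u$. We say that $Y$ \emph{reveals a certificate} if one of these choices is a certificate. This can be checked in time polynomial in the size of the new instance.

\begin{lem}
\label{lemNo}
If a feasible solution $Y$ reveals no certificate and $c(X(Y))>\gamma B$, then $\WOWA(Y)\geq m\,g(1/m)\,\gamma L$.
\end{lem}
\begin{proof}
All units of $X(Y)$ are true, and by~(\ref{eqUnits}) there are at least $Q$ of them. Let $V_0$ consist of exactly $Q$ true units. Define $V_t$ and $Z_t$ by~(\ref{eqV}), using the choices determined by $Y$. All nodes in the sets $V_t$ are true, so $V_h\subseteq Y$ and $F(Y)\geq Z_h$. Also, $\E[Z_0]=Q/D=\mu$.

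Let $\mathcal F_t$ be generated by the random polynomial and the triples $(\tau_i,\chi_i,\xi_i)$ with $i<t$. It determines $A_t$. Changing the sign $\chi_t$ negates the sum in~(\ref{eqStep}), so $\Delta_t$ is conditionally symmetric. No $S_u$ is a certificate, hence $\E[d_{S_u}(\tau_t)^2]\geq\delta$. The signs $b_u$ are independent of $\tau_t$, and $|d_{S_u}|\leq1$. Squaring~(\ref{eqStep}) and applying~(\ref{eqBias}) to the mixed terms, we get
\[
\E[\Delta_t^2\mid\mathcal F_t]\geq\delta Z_t-\frac\delta{2R}Z_t^2 ,
\]
which is at least $\delta Z_t/2$ when $Z_t\leq R$. By Lemma~\ref{lemExt}, $\E[Z_h]=\mu\geq\gamma L$ and $\Pr[Z_h>0]\leq1/m$. The claim follows from Lemma~\ref{lemW}(b) and the monotonicity of $W_g$.
\end{proof}

Comparing the bounds in Lemmas~\ref{lemYes} and~\ref{lemNo} gives the property that we need.

\begin{cor}
\label{corKey}
Let $Y$ be a $\beta$-approximate solution of the new instance, where
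\begin{equation}
\label{eqCond}
(1+1/q)^2\beta<\gamma\,m\,g(1/m).
\end{equation}
If $\varphi$ is satisfiable and $\mathrm{OPT}\leq B$, then $Y$ reveals a certificate or $c(X(Y))\leq\gamma B$.
\end{cor}

\section{Complexity of the problem}
\label{secComp}

So far the formula $\varphi$ has been arbitrary. We now let it describe the given instance of $\cP$, so that either outcome in Corollary~\ref{corKey} helps to solve this instance.

\begin{thm}
\label{thmRed}
Let $\cP$ be splittable. Let a rational $\gamma\geq1$ and integers $q\geq1$ and $m\geq\max\{2,\rho\}$ satisfy~(\ref{eqCond}). Let $N\geq2$ bound the encoding lengths of $\gamma$ and of an instance of $\cP$, and let $H$ be given by~(\ref{eqH}). Then a $\gamma$-approximate solution of this instance can be computed deterministically in time $(NH)^{O(H)}$, with $O(N)$ calls to a $\beta$-approximation oracle for $\MW_g\,\cP$. Each call is made on a splitting of the instance, with costs in $\{0,1\}$ and equal probabilities.
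\end{thm}
\begin{proof}
If the elements of cost zero form a feasible solution, we return it. Otherwise $\mathrm{OPT}\geq1$. For $X\subseteq E$ define
\[
\mathrm{key}(X)=2^nc(X)+\sum_{e_i\in X}2^{i-1},
\]
and let $s^*$ be the smallest key of a feasible solution. Then $s^*\geq2^n$, $\lfloor s^*/2^n\rfloor=\mathrm{OPT}$, and the last $n$ bits of $s^*$ describe an optimal solution.

For an integer $s$ with $2^n\leq s\leq\mathrm{key}(E)$, the Cook--Levin theorem provides, in polynomial time, a formula $\varphi_s$ which is satisfiable if and only if some $X\in\Phi$ has $\mathrm{key}(X)\leq s$, that is, if and only if $s\geq s^*$. To examine $s$, we apply the construction of Section~\ref{secRed} to $\varphi_s$ and $B=\lfloor s/2^n\rfloor$, and we obtain a solution $Y$ from the oracle. We \emph{accept} $s$ if $Y$ reveals a certificate or $c(X(Y))\leq\gamma B$. Otherwise we \emph{reject} it. By Corollary~\ref{corKey}, no $s\geq s^*$ can be rejected.

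Declare $2^n-1$ rejected and examine $\mathrm{key}(E)$, which is accepted. Then perform bisection, keeping a rejected left end and an accepted right end. This does not require acceptance to be monotone in $s$. After $O(N)$ steps we have an accepted $s$ such that $s-1$ is rejected. Thus $s-1<s^*$, that is, $s\leq s^*$.

If the solution $Y$ obtained for $s$ reveals a certificate, then $\varphi_s$ is satisfiable. In this case $s=s^*$, and we read an optimal solution from the last $n$ bits of $s$. Otherwise we return $X(Y)\in\Phi$, whose cost is at most $\gamma\lfloor s/2^n\rfloor\leq\gamma\,\mathrm{OPT}$.
\end{proof}

Recall that $\thr$ is the infimum of the constant ratios of deterministic polynomial algorithms. We put $\thr=\infty$ if no constant ratio is achievable. The following converse to Theorem~\ref{thmKZ} is our main result.

\begin{thm}
\label{thmMain}
Let $\cP$ be splittable and let $g$ be a fixed generating function. Suppose that $\MW_g\,\cP$, with $K$ part of the input, is approximable within a constant $\beta$ in polynomial time, even if only for costs in $\{0,1\}$ and equal probabilities.
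\begin{enumerate}
\item[(a)] If $\beta\geq\rho$, then $\cP$ is approximable within $\beta/\rho+\epsilon$ in polynomial time, for each $\epsilon>0$.
\item[(b)] If $\beta<\rho$, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix a rational $\gamma>\beta/\rho$. Since $m\,g(1/m)\to\rho$, there are constants $q$ and $m\geq\max\{2,\rho\}$ satisfying~(\ref{eqCond}). Then $H$ is constant, and (a) follows from Theorem~\ref{thmRed} with $\gamma\leq\beta/\rho+\epsilon$.

In case (b) we choose $\gamma<1$. Fix one instance with $\emptyset\notin\Phi$ and unit costs, and put $B=\mathrm{OPT}\geq1$. Given any formula $\varphi$, apply the construction and compute a $\beta$-approximate solution $Y$. We always have $c(X(Y))\geq B>\gamma B$. By Corollary~\ref{corKey}, $Y$ reveals a certificate whenever $\varphi$ is satisfiable. No certificate exists otherwise, so we have decided satisfiability in polynomial time.
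\end{proof}

Theorems~\ref{thmKZ} and~\ref{thmMain} together give the equality announced in the introduction.

\begin{cor}
\label{corThr}
If $\mathrm P\neq\mathrm{NP}$, then $\thr(\MW_g\,\cP)=\rho\cdot\thr(\cP)$ for each splittable problem $\cP$ and each generating function $g$.
\end{cor}

In particular, the threshold depends on $g$ only through its slope at zero. The remaining part of $g$ cannot be used to improve the worst case ratio.

The exponent $H$ in Theorem~\ref{thmRed} is nearly linear in $\gamma m$. This allows either factor to grow with the instance, at the price of quasi-polynomial time $2^{(\log N)^{O(1)}}$. We first let $v_1K$ grow. The function $g_m(z)=\min\{1,mz\}$ generates the Conditional Value at Risk, which is the mean of the worst $1/m$ fraction of outcomes. For $K\geq m$ its weights satisfy $v_1K=m$.

\begin{cor}
\label{corGrow}
Let $\cP$ be splittable, and fix $\alpha\geq1$ and a rational $\theta\in(0,1)$. Consider instances with $K\geq2$ equally likely scenarios and the weights generated by $g_{m(K)}$, where $m(K)=\lfloor\lceil\log_2K\rceil^{1-\theta}\rfloor$. If the ratio $\alpha v_1K$ is achievable on these instances in quasi-polynomial time, then $\cP$ is approximable within $\alpha+\epsilon$ in quasi-polynomial time, for each $\epsilon>0$.
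\end{cor}
\begin{proof}
Fix a rational $\gamma\in(\alpha,\alpha+\epsilon)$ and an integer $q$ with $(1+1/q)^2\alpha<\gamma$. Given an instance of $\cP$ of size $N$, which we may assume to be large, take $m=\lceil\log_2N\rceil^{\lceil2/\theta\rceil}$, $g=g_m$ and $\beta=\alpha m$. Then $\rho=m\,g(1/m)=m$ and~(\ref{eqCond}) holds. Each oracle call in Theorem~\ref{thmRed} has $K$ scenarios, where
\[
\log_2K=O(H\log(NH))=O(m^{1+\theta/2}\log^2m)=o(m^{1/(1-\theta)}).
\]
Hence $m(K)\leq m$. Duplicating all scenarios does not change the distribution of costs and increases $m(K)$ by at most one. We repeat this until $m(K)=m$ and then run the assumed algorithm. All instances have quasi-polynomial size.
\end{proof}

We can also let the deterministic ratio grow. This is the relevant case for problems such as \textsc{Multicut} and \textsc{Directed Steiner Tree}.

\begin{cor}
Let $\cP$ be a problem from Proposition~\ref{propSplit}, let $k$ denote the number of terminals, and fix $g$. Let $\beta(k)\geq\rho$ be rational, computable in polynomial time, and bounded by a polynomial in $\log k$. If $\MW_g\,\cP$ is approximable within $\beta(k)$ in quasi-polynomial time, then $\cP$ is approximable within $(1+\epsilon)\beta(k)/\rho$ in quasi-polynomial time, for each $\epsilon>0$.
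\end{cor}
\begin{proof}
Fix a rational $a$ with $1<a\rho<1+\epsilon$, and constants $q$ and $m\geq\max\{2,\rho\}$ with $(1+1/q)^2<a\,m\,g(1/m)$. Splitting does not change $k$, so Theorem~\ref{thmRed} applies with $\beta=\beta(k)$ and $\gamma=a\beta(k)$. The exponent $H$ is polylogarithmic in $N$.
\end{proof}

\section{Applications}
\label{secApp}

In this section we combine Corollary~\ref{corThr} with known deterministic results, assuming $\mathrm P\neq\mathrm{NP}$. We also give two routine algorithms, which show that the assumptions of the corollary are needed.

\subsection{The Steiner tree problem}

\textsc{Steiner Tree} is approximable within $\ln4+\epsilon$~\cite{BGRS13}, and it is NP-hard to approximate within any constant less than $96/95$~\cite{CC08}. Hence, for each generating function,
\[
\tfrac{96}{95}\,\rho\leq\thr(\MW_g\ \textsc{Steiner Tree})\leq\rho\ln4 ,
\]
and an improvement of either constant is equivalent to the same improvement in the deterministic case. For the weights of Corollary~\ref{corGrow}, where $v_1K$ is about $\log^{1-\theta}K$, no ratio $\alpha v_1K$ with a constant $\alpha<96/95$ is achievable in quasi-polynomial time, unless all of NP can be solved in such time.

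The situation is different when the number of scenarios is bounded.

\begin{prop}
For constant $K$ and any rational weights $v_1,\dots,v_K$, the WOWA version of \textsc{Steiner Tree} is approximable within $2+\epsilon$ in polynomial time, for each $\epsilon>0$.
\end{prop}
\begin{proof}
For constant $K$ and $\epsilon'>0$ one can compute in polynomial time a set of $s$-$t$ paths such that every $s$-$t$ path is matched by one of them, within the factor $1+\epsilon'$, under all scenarios at once. The same is true for spanning trees~\cite{PY00}. Compute such a set for each pair of terminals, and regard the paths as edges of a multigraph on the terminals.

A walk around an optimal tree uses each edge twice and splits into paths between consecutive terminals. So the multigraph has a spanning tree whose cost is at most $2(1+\epsilon')$ times that of the optimal tree under each scenario. Compute the approximating set of spanning trees of the multigraph, select its member with the least WOWA, and return the union of its paths. Since WOWA is monotone and positively homogeneous, the ratio is at most $2(1+\epsilon')^2$.
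\end{proof}

Some bound on $v_1K$, as in Corollary~\ref{corGrow}, is also needed. For the maximum criterion we have $v_1K=K$, while the case of two terminals admits the ratio $O(\log n\log K)$ in randomized quasi-polynomial time~\cite{LXZ24}.

\subsection{Cut problems}

Under the Unique Games Conjecture several deterministic thresholds are known exactly. For undirected \textsc{Multiway Cut} the threshold is the integrality ratio of the simplex relaxation~\cite{MNRS08}, which equals $12/11$ for three terminals~\cite{CCT06,KKSTY04}. For an arbitrary number of terminals the threshold is at least $1.22232$~\cite{BHPZ26}. \textsc{Directed Multiway Cut} is approximable within~2~\cite{NZ01}, and \textsc{Directed Multicut} with $k$ pairs is trivially approximable within $k$. Lee~\cite{L17} proved that, under the conjecture, both ratios are optimal, the latter for each fixed $k\geq2$. We thus obtain the following result.

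\begin{cor}
Assume the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$. For each generating function $g$, the threshold of $\MW_g\,\cP$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$\cP$ & $\thr(\MW_g\,\cP)$\\
\hline
\textsc{Multiway Cut}, three terminals & $12\rho/11$\\
\textsc{Multiway Cut} & at least $1.22232\,\rho$\\
\textsc{Directed Multiway Cut} & $2\rho$\\
\textsc{Directed Multicut}, a fixed number $k\geq2$ of pairs & $k\rho$\\
\hline
\end{tabular}
\end{center}
\end{cor}

In the last case the best possible ratio is attained by computing a minimum cut for each pair separately, with respect to the expected costs.

\subsection{The vertex cover problem}

Both connectives in the definition of splittability are needed. \textsc{Vertex Cover} is closed under substituting conjunctions: a vertex can be replaced by several nonadjacent copies with the same neighbors. Nevertheless, its WOWA version is approximable within~2 for all rational nonincreasing weights. Indeed, the linear relaxation of the mixed integer model in~\cite[Section 5]{KZ16} minimizes WOWA over the fractional covers. Selecting the vertices of value at least $1/2$ at most doubles the cost under each scenario, and hence at most doubles WOWA. So the equality in Corollary~\ref{corThr} fails for this problem whenever such weights give $\rho>2$.

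Closure under disjunctions alone is not sufficient either. It holds for the problem in which every nonempty subset of $E$ is feasible, and the WOWA version of this problem is solved by examining all single elements.

\section{Conclusions}

We have shown that the bound $\gamma v_1K$ of Kasperski and Zieli\'nski has an exact converse for splittable problems, when the concave generating function is fixed and the number of scenarios is part of the input. Unless $\mathrm P=\mathrm{NP}$, every constant ratio achievable in polynomial time can then be matched, up to an arbitrarily small error, by aggregating the costs of each element and calling a suitable deterministic algorithm once. A better worst case ratio can therefore come only from progress on the deterministic problem.

Our reduction uses polynomially many scenarios, while for constant $K$ the equality of thresholds can fail. We do not know at which growth rate of $K$ the factor $\rho$ becomes unavoidable. We have also not treated weights which are not monotone, or problems in which all nodes must be spanned, for which the substitution used in Proposition~\ref{propSplit} does not work.

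\end{document}
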